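\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\let\hat\widehat
\let\tilde\widetilde
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf A short proof of the convergence rates of GPS density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Wu, Chen and Dobra on the
time-weighted kernel estimator of the average GPS density. The proof rests on one
elementary lemma, which also yields their theorem on the conditional GPS density.
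Under the original assumptions, we obtain bounds with explicit constants for every
sample size, and we remove a factor $h^{-3}$ from the bias caused by gaps between
timestamps. As a consequence, with $n$ days and $m$ evenly spaced records per day,
the time-weighted estimator has pointwise mean squared error $O(n^{-1}+m^{-2})$ for
a suitable bandwidth. We show that this rate is minimax optimal.
\end{abstract}

\section{Introduction}

Global Positioning System (GPS) records are widely used to learn where a person
spends time. Two features separate them from an ordinary random sample. Records from
the same day lie near a common path and are therefore dependent. Devices also record
at irregular times, so the number of records in a region need not reflect the time
spent there.

\citet{wu2025} address both features by treating each day as a random trajectory
observed with noise. Their main result (Theorem 5) is the convergence rate of a
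kernel density estimator (KDE) in which each record is weighted by the time it
represents. A companion result (Theorem 7) covers the density at a given time of
day. The first proof uses a Riemann sum lemma, with one estimate for the interior of
the day and others for its two ends, followed by a decomposition of the total
variance. The second proof starts again from a separate lemma for a fixed trajectory.

The purpose of this paper is to derive both theorems from one short calculation. We
compare the expected kernel value of a \emph{single} record with the density at an
\emph{arbitrary} time $t$. Integrating this comparison over the times that the
record represents gives the bias of the time-weighted estimator. Averaging it over
the records gives the bias of the conditional estimator. One expansion of a square
gives both variances. No case distinction is needed, and the resulting bound for the
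time-weighted estimator is stronger than the original one.

\subsection{Related work}

The model, the estimators and the two rate theorems are due to \citet{wu2025}. Our
comparisons and numbering refer to the arXiv version of April 2025; we have not seen
the 2026 version cited in \citet{wu2026b}. We borrow one step from that paper: the
change of variables that places the bandwidth inside the noise density. It is used
there for the variances and, together with the smoothness of the noise density, for
the bias of the conditional estimator. For the time-weighted estimator, the effect
of the gaps is instead bounded through the Lipschitz constant of the rescaled
kernel, which is the source of the factor $h^{-3}$. Later work by the same authors
\citep{wu2026a,wu2026b} bounds the error for a different target, the proportion of
time spent in mapped polygons and road segments. Weighting to correct for irregular
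sampling appears earlier in \citet{fieberg2007}, \citet{fleming2018} and
\citet{dong2021}.

Our other tools are also classical. The Taylor expansion of the kernel bias is in
textbooks \citep{tsybakov2009}. Separating diagonal from off-diagonal terms, and
controlling the latter through bivariate densities, is standard for dependent data
\citep{castellana1986}; see \citet{shimizu2024} for KDEs with clustered data.
Handling several estimators at once through general weights is familiar from
functional data analysis \citep{zhang2016}. The rate $n^{-1}+m^{-2}$, and the idea
of hiding a perturbation between design points to prove a lower bound, appear for
mean functions in \citet{cai2011}. What we add is the arrangement of these tools
into a single short proof, and the sharper rate that follows from it.

\subsection{Outline}

Section~\ref{sec::gps} recalls the model and Section~\ref{sec::est} the two
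estimators. Section~\ref{sec::asymp} states the results, and
Section~\ref{sec::disc} comments on them. The assumptions are listed in
Appendix~\ref{sec::assum}. The entire proof of the main theorem is in
Appendix~\ref{sec::pf::TW}; the rest of Appendix~\ref{sec::proof} proves the other
results.

\section{Statistical framework of GPS data}\label{sec::gps}

\subsection{Latent trajectory model}

On day $i=1,\ldots,n$, a device records at non-random times
$0\le t_{i,1}<\cdots<t_{i,m_i}\le1$. The recorded locations are
$$
X_{i,j}=S_i(t_{i,j})+\epsilon_{i,j}\in\R^2 .
$$
The trajectories $S_1,\ldots,S_n$ are independent copies of a random continuous path
$S:[0,1]\to\R^2$ with law $P_S$. The errors $\epsilon_{i,j}$ are independent of each
other and of the trajectories, and have a common density $f_\epsilon$. We identify
the times $0$ and $1$, so a day is a circle of length one with distance
$$
d_T(t,t')=\min\{|t-t'|,\,1-|t-t'|\}.
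$$

\subsection{GPS densities}

The \emph{conditional GPS density} is the density of $S(t)+\epsilon$, where
$\epsilon\sim f_\epsilon$ is independent of $S$. The \emph{average GPS density} is
the density of $S(U)+\epsilon$ for an independent uniform time $U$. Conditioning on
$S$ and $U$ gives
\begin{equation}\label{eq::dens}
f_{GPS}(x|t)=\E f_\epsilon(x-S(t)),\qquad
f_{GPS}(x)=\int_0^1 f_{GPS}(x|t)\,dt .
\end{equation}
Under our assumptions $f_\epsilon$ is bounded and continuous, so both functions are
continuous in $x$. They therefore agree at every point with the limits of averages
over small balls that \citet{wu2025} take as the definition.

\section{Estimating the GPS densities}\label{sec::est}

Throughout, $K$ is a kernel on $\R^2$, and $\sum_{i,j}$ runs over $1\le i\le n$ and
$1\le j\le m_i$.

\subsection{Time-weighted estimator}

Put $t_{i,0}=t_{i,m_i}-1$ and $t_{i,m_i+1}=t_{i,1}+1$. For a bandwidth $h>0$, the
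time-weighted estimator of $f_{GPS}(x)$ is
$$
\hat f_w(x)=\frac1{nh^2}\sum_{i,j}W_{i,j}\,K\left(\frac{X_{i,j}-x}{h}\right),
\qquad W_{i,j}=\frac{t_{i,j+1}-t_{i,j-1}}2 .
$$

\subsection{Conditional GPS density estimator}

Let $K_T\ge0$ be a kernel on $\R$, let $h_X,h_T>0$, and write
$k_{i,j}(t)=K_T(d_T(t_{i,j},t)/h_T)$. The estimator of $f_{GPS}(x|t)$ is
$$
\hat f(x|t)=\frac1{h_X^2}\sum_{i,j}w_{i,j}(t)\,K\left(\frac{X_{i,j}-x}{h_X}\right),
\qquad
w_{i,j}(t)=\frac{k_{i,j}(t)/m_i}{\sum_{i',j'}k_{i',j'}(t)/m_{i'}} .
$$
It is defined whenever the denominator is positive. The total weight of day $i$ is
$\alpha_i(t)=\sum_j w_{i,j}(t)$.

\section{Asymptotic theory}\label{sec::asymp}

Four constants from Appendix~\ref{sec::assum} enter the bounds: the maximal speed
$\bar v$, a bound $M$ on $f_\epsilon$ and its first two derivatives, and the kernel
constants
$$
\mu_K=\int\|z\|^2K(z)\,dz,\qquad R_K=\int K(z)^2\,dz .
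$$

\subsection{Time-weighted estimator}

We measure the gaps between timestamps by
$$
\Delta=\frac1n\sum_{i,j}(t_{i,j+1}-t_{i,j})^2 .
$$

\begin{theorem}\label{thm::TW}
Under Assumptions~\ref{ass::K}--\ref{ass::eps}, for every $x\in\R^2$, $h>0$,
$n\ge1$ and every choice of timestamps,
\begin{align*}
\bigl|\E\hat f_w(x)-f_{GPS}(x)\bigr|
  &\le \frac{M\mu_K}2\,h^2+\frac{M\bar v}4\,\Delta,\\
\Var\hat f_w(x)
  &\le \frac{MR_K}{n^2h^2}\sum_{i,j}W_{i,j}^2+\frac{M^2}n .
\end{align*}
Consequently,
\begin{equation}\label{eq::TW}
\hat f_w(x)-f_{GPS}(x)=O(h^2)+O(\Delta)
+O_P\Biggl(\frac1{nh}\sqrt{\sum_{i,j}W_{i,j}^2}\Biggr)+O_P\bigl(n^{-1/2}\bigr).
\end{equation}
\end{theorem}

The four terms in \eqref{eq::TW} come from spatial smoothing, gaps between records,
measurement noise and variation between days. Theorem 5 of \citet{wu2025} states
\eqref{eq::TW}, as $h\to0$, $\max_{i,j}W_{i,j}\to0$ and $n\to\infty$, with $\Delta$
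replaced by
$$
\frac1{nh^3}\sum_{i=1}^n\sum_{j=0}^{m_i}(t_{i,j+1}-t_{i,j})^2\ \ge\ \frac{\Delta}{h^3}.
$$
Since $\Delta\le\Delta/h^3$ for $h\le1$, Theorem~\ref{thm::TW} contains that result.

The same argument bounds the mean integrated squared error (MISE).

\begin{proposition}\label{prop::mise}
Suppose in addition that $\|\nabla f_\epsilon\|$ and $\|\nabla\nabla f_\epsilon\|$
have finite $L^2(\R^2)$ norms $B_1$ and $B_2$. Then
$$
\int\E\bigl(\hat f_w(x)-f_{GPS}(x)\bigr)^2dx
\le\Bigl(\frac{B_2\mu_K}2h^2+\frac{B_1\bar v}4\Delta\Bigr)^2
+\frac{R_K}{n^2h^2}\sum_{i,j}W_{i,j}^2+\frac Mn .
$$
\end{proposition}

The extra condition holds for Gaussian errors. It also holds when the records have
compact support, as in equation (9) of \citet{wu2025}, because $f_\epsilon$ then has
compact support.

\subsubsection{Even-spacing design and bandwidth selection}

Suppose that $m_i=m$ and $t_{i,j}=(2j-1)/(2m)$. Then $W_{i,j}=\Delta=1/m$, and
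Theorem~\ref{thm::TW} gives
\begin{equation}\label{eq::even}
\E\bigl(\hat f_w(x)-f_{GPS}(x)\bigr)^2
=O\Bigl(h^4+\frac1{m^2}+\frac1{nmh^2}+\frac1n\Bigr).
\end{equation}
Only two terms depend on $h$, so one bandwidth rule serves for all $n$ and $m$.

\begin{proposition}\label{prop::bw}
Fix $K$, $f_\epsilon$ and $\bar v>0$ as in
Assumptions~\ref{ass::K}--\ref{ass::eps}, and consider the even-spacing design with
$h=(nm)^{-1/6}$. There are constants $c,C>0$ such that, for all $n,m\ge1$ and
$x\in\R^2$,
\begin{align*}
\sup_{P_S}\E\bigl(\hat f_w(x)-f_{GPS}(x)\bigr)^2&\le C\,(n^{-1}+m^{-2}),\\
\inf_{\tilde f}\sup_{P_S}\E\bigl(\tilde f-f_{GPS}(x)\bigr)^2&\ge c\,(n^{-1}+m^{-2}).
\end{align*}
The suprema are over all laws satisfying Assumption~\ref{ass::S} with this $\bar v$,
and the infimum is over all estimators.
\end{proposition}

In particular, the two bandwidth regimes in Proposition 6 of \citet{wu2025} are not
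needed. Their equation (10) absorbs the term $n^{-1/2}$ into $(nmh^2)^{-1/2}$, which
requires $mh^2=O(1)$. We keep the corresponding term $1/n$ in \eqref{eq::even},
since the lower bound shows that it cannot be removed in general.

\subsection{Conditional GPS density estimator}

\begin{theorem}\label{thm::ckde}
Under Assumptions~\ref{ass::K}--\ref{ass::eps}, whenever $\hat f(x|t)$ is defined,
\begin{align*}
\bigl|\E\hat f(x|t)-f_{GPS}(x|t)\bigr|
  &\le\frac{M\mu_K}2\,h_X^2+M\bar v\sum_{i,j}w_{i,j}(t)\,d_T(t_{i,j},t),\\
\Var\hat f(x|t)
  &\le\frac{MR_K}{h_X^2}\sum_{i,j}w_{i,j}(t)^2+M^2\sum_i\alpha_i(t)^2 .
\end{align*}
Consequently,
\begin{align*}
\hat f(x|t)-f_{GPS}(x|t)={}&O(h_X^2)
+O\Biggl(\sum_{i,j}w_{i,j}(t)\,d_T(t_{i,j},t)\Biggr)\\
&+O_P\Biggl(\frac1{h_X}\sqrt{\sum_{i,j}w_{i,j}(t)^2}\Biggr)
+O_P\Biggl(\sqrt{\sum_i\alpha_i(t)^2}\Biggr).
\end{align*}
\end{theorem}

On every day with $\alpha_i(t)>0$ we have
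$w_{i,j}(t)=\alpha_i(t)\,k_{i,j}(t)/\sum_{j'}k_{i,j'}(t)$, and the other days
contribute nothing. With this substitution, the four terms are those of Theorem 7 of
\citet{wu2025}. Of their conditions on $K_T$, we need only nonnegativity.

\section{Discussion and future directions}\label{sec::disc}

The proof is short because the measurement error is integrated out before any sum is
taken. The rescaled kernel $h^{-2}K(\cdot/h)$ has height of order $h^{-2}$ and slope
of order $h^{-3}$. Its convolution with $f_\epsilon$ has height and slope at most
$M$, whatever the bandwidth. We mention two questions that the argument does not
settle.

{\bf Small measurement errors.}
Our constants grow as the noise level shrinks, and in the noiseless limit a planar
density need not exist. Optimal rates that track the noise level would need a finer
analysis.

{\bf Timestamps that vary between days.}
The lower bound of order $m^{-2}$ uses the fact that all days share the same gaps.
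When the gaps differ, weights that pool the days may do better than $W_{i,j}$, as
the results of \citet{cai2011} for mean functions suggest.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Assumptions}\label{sec::assum}

These are Assumptions 1--3 of \citet{wu2025}. Vectors carry the Euclidean norm and
matrices the operator norm.

\begin{assumption}[Kernel]\label{ass::K}
$K$ is a radially symmetric probability density on $\R^2$ with $\mu_K<\infty$, and
it is Lipschitz with constant $L_K$.
\end{assumption}

Symmetry gives $\int zK(z)\,dz=0$. We use the Lipschitz condition only to see that
$R_K<\infty$. For each $z$, a cone of height $K(z)$ and radius $K(z)/L_K$ fits under
the graph of $K$, so $\pi K(z)^3/(3L_K^2)\le1$. Hence $R_K\le\sup K<\infty$.

\begin{assumption}[Speed]\label{ass::S}
There is a constant $\bar v$ such that every trajectory satisfies
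$\|S(t)-S(t')\|\le\bar v\,d_T(t,t')$ for all $t,t'\in[0,1]$.
\end{assumption}

\begin{assumption}[Measurement error]\label{ass::eps}
$f_\epsilon$ is twice differentiable, and $f_\epsilon$, $\|\nabla f_\epsilon\|$ and
$\|\nabla\nabla f_\epsilon\|$ are at most $M$ on $\R^2$.
\end{assumption}

\section{Proofs}\label{sec::proof}

\subsection{Proof of Theorem~\ref{thm::TW}}\label{sec::pf::TW}

Fix $x$ and $h$, and write $Y_{i,j}=h^{-2}K((X_{i,j}-x)/h)$.

\begin{lemma}\label{lem::one}
Under Assumptions~\ref{ass::K}--\ref{ass::eps}, for every record $(i,j)$, every time
$t$ and all non-random weights $w_{i,j}\ge0$,
\begin{align}
\bigl|\E Y_{i,j}-f_{GPS}(x|t)\bigr|
  &\le\frac{M\mu_K}2\,h^2+M\bar v\,d_T(t_{i,j},t),\label{eq::bias}\\
\Var\Bigl(\sum_{i,j}w_{i,j}Y_{i,j}\Bigr)
  &\le\frac{MR_K}{h^2}\sum_{i,j}w_{i,j}^2
  +M^2\sum_i\Bigl(\sum_jw_{i,j}\Bigr)^2.\label{eq::var}
\end{align}
\end{lemma}

\begin{proof}
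Given $S_i$, the records of day $i$ are independent, and $X_{i,j}$ has density
$f_\epsilon(\cdot-S_i(t_{i,j}))$. Put $a=x-S_i(t_{i,j})$. The substitution
$X_{i,j}=x+hz$ gives
\begin{align*}
\E[Y_{i,j}\mid S_i]&=\int K(z)f_\epsilon(a+hz)\,dz\le M,\\
\E[Y_{i,j}^2\mid S_i]&=\frac1{h^2}\int K(z)^2f_\epsilon(a+hz)\,dz\le\frac{MR_K}{h^2}.
\end{align*}
By Taylor's theorem and $\int zK(z)\,dz=0$, the first integral is within
$M\mu_Kh^2/2$ of $f_\epsilon(a)$. By the bounds on the gradient and the speed,
$f_\epsilon(a)$ is within $M\bar v\,d_T(t_{i,j},t)$ of $f_\epsilon(x-S_i(t))$.
Taking expectations and using \eqref{eq::dens} proves \eqref{eq::bias}.

The days are independent, so the variance in \eqref{eq::var} is at most
$\sum_i\E\bigl[(\sum_jw_{i,j}Y_{i,j})^2\bigr]$. Expand the square. On the diagonal,
$\E[Y_{i,j}^2]\le MR_K/h^2$. For $j\ne k$, conditional independence gives
$\E[Y_{i,j}Y_{i,k}]\le M^2$. This proves \eqref{eq::var}.
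\end{proof}

We now prove the theorem.\medskip

\begin{proof}
We have $\hat f_w(x)=\sum_{i,j}(W_{i,j}/n)\,Y_{i,j}$. Cut the circle of day $i$ at
the midpoint of each of its $m_i$ gaps. The arc $I_{i,j}$ around $t_{i,j}$ has length
$W_{i,j}$. Hence $\sum_jW_{i,j}=1$, and \eqref{eq::var} with $w_{i,j}=W_{i,j}/n$ is
the variance bound. By \eqref{eq::dens},
\begin{equation}\label{eq::arcs}
\E\hat f_w(x)-f_{GPS}(x)
=\frac1n\sum_{i,j}\int_{I_{i,j}}\bigl(\E Y_{i,j}-f_{GPS}(x|t)\bigr)\,dt .
\end{equation}
Apply \eqref{eq::bias} under the integral. The two halves of a gap of length $\ell$
contribute $2\int_0^{\ell/2}u\,du=\ell^2/4$ to
$\sum_j\int_{I_{i,j}}d_T(t_{i,j},t)\,dt$. The absolute bias is therefore at most
$M\mu_Kh^2/2+M\bar v\Delta/4$. Chebyshev's inequality now gives \eqref{eq::TW}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop::mise}}

\begin{proof}
Taylor's formula with integral remainder and Minkowski's inequality give, for
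$u\in\R^2$,
$$
\|f_\epsilon(\cdot+u)-f_\epsilon-u^T\nabla f_\epsilon\|_{L^2}\le\frac{B_2}2\|u\|^2,
\qquad
\|f_\epsilon(\cdot+u)-f_\epsilon\|_{L^2}\le B_1\|u\| .
$$
Use these for the two comparisons in the proof of \eqref{eq::bias}. Since the $L^2$
norm is translation invariant, Minkowski's inequality yields
$$
\bigl\|\E Y_{i,j}-f_{GPS}(x|t)\bigr\|_{L^2(dx)}
\le\frac{B_2\mu_K}2h^2+B_1\bar v\,d_T(t_{i,j},t).
$$
By \eqref{eq::arcs}, the bias has $L^2$ norm at most
$B_2\mu_Kh^2/2+B_1\bar v\Delta/4$. For the integrated variance, expand the square as
in Lemma~\ref{lem::one}. The diagonal terms satisfy $\int Y_{i,j}^2\,dx=R_K/h^2$,
and for $j\ne k$ we have
$\int\E[Y_{i,j}Y_{i,k}]\,dx\le M\int\E Y_{i,k}\,dx=M$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop::bw}}

\begin{proof}
{\bf Upper bound.}
For $h=(nm)^{-1/6}$, both terms of \eqref{eq::even} that involve $h$ equal
$$
(nm)^{-2/3}=(n^{-1})^{2/3}(m^{-2})^{1/3}\le\max\{n^{-1},m^{-2}\}.
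$$

{\bf Lower bound.}
A density on $\R^2$ is not constant, so we can fix $y$ with
$g=\|\nabla f_\epsilon(y)\|>0$. Put $e=\nabla f_\epsilon(y)/g$ and
$v=\min\{\bar v,g/M\}$. By Taylor's theorem,
\begin{equation}\label{eq::slope}
f_\epsilon(y+ue)-f_\epsilon(y)\ge gu-Mu^2/2\ge gu/2\qquad(0\le u\le v).
\end{equation}
Let $\delta(t)$ be the $d_T$-distance from $t$ to the nearest timestamp. This
function is $1$-Lipschitz, is at most $1/2$, and has integral $1/(4m)$. The three
paths
$$
s_0(t)=x-y,\qquad s_1(t)=x-y-v\delta(t)e,\qquad s_2(t)=x-y-ve
$$
all satisfy Assumption~\ref{ass::S}.

The deterministic choices $S=s_0$ and $S=s_1$ give the data the same distribution.
By \eqref{eq::dens} and \eqref{eq::slope}, their values of $f_{GPS}(x)$ differ by at
least $gv/(8m)$. Any estimator therefore has mean squared error at least
$(gv)^2/(256m^2)$ under one of them.

Next let $S=s_2$ with probability $p$ and $S=s_0$ otherwise. Then
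$f_{GPS}(x)=f_\epsilon(y)+pD$, where $D=f_\epsilon(y+ve)-f_\epsilon(y)\ge gv/2$. The
data can be simulated from $n$ independent Bernoulli$(p)$ variables without knowing
$p$, so $(\tilde f-f_\epsilon(y))/D$ is a randomized estimator of $p$ based on those
variables. Every such estimator has maximal mean squared error over $p\in[0,1]$ at
least $1/(4(1+\sqrt n)^2)\ge1/(16n)$ \citep{hodges1950}. Thus the maximal mean
squared error of $\tilde f$ is at least $(gv)^2/(64n)$.

Averaging the two lower bounds proves the claim with $c=(gv)^2/512$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm::ckde}}

\begin{proof}
Apply Lemma~\ref{lem::one} with $h=h_X$ and $w_{i,j}=w_{i,j}(t)$, so that
$\hat f(x|t)=\sum_{i,j}w_{i,j}Y_{i,j}$. The weights are nonnegative and sum to one.
Averaging \eqref{eq::bias} with these weights gives the bias bound, and
\eqref{eq::var} is the variance bound. The last assertion follows from Chebyshev's
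inequality.
\end{proof}

\end{document}
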